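\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Batched Kernelized Bandits:\\ A Short Proof of the Lower Bound for Adaptive Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the regret lower bound of Ma, Chen and Scarlett for kernelized bandits with $B$ batches of adaptively chosen sizes. We give a short proof that uses no divergence between probability measures. Its key step is to choose hard functions that are closed under negation, so that the change of measure reduces to $\cosh\ge 1$. The proof also yields a stronger result: the inverse-polynomial factor in $B$ disappears, for both the squared exponential and Mat\'ern kernels. We additionally derive the same authors' standard and robust upper bounds from a single brief argument.
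\end{abstract}

\section{Introduction}

In the kernelized bandit problem, an algorithm uses noisy evaluations to maximize an unknown function of bounded norm in a Reproducing Kernel Hilbert Space (RKHS). When evaluations run in parallel, their outcomes arrive in batches, and one asks how much regret is unavoidable with $T$ evaluations and only $B$ batches.

For batch sizes fixed in advance, lower bounds were given by \citet{Li22}. The central result of \citet[Theorem 2]{MCS26} extends them to algorithms that choose each batch size after seeing the earlier data, at the cost of a factor polynomial in $B$. We reprove that theorem from first principles, apart from the textbook Fourier formula for the RKHS norm. Specifically:
\begin{itemize}
\item We replace the information-theoretic part of the proof by one pointwise inequality for likelihood ratios. We also build the hard functions from sinc functions, which removes the need for a partition of the domain and for tail estimates.
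\item We obtain the bound with no loss in $B$, uniformly over $T\ge B\ge2$ (Theorem~\ref{thm:lower}). The accompanying bound in probability \citep[Corollary 1]{MCS26} comes out of the same calculation, also in a stronger form.
\item For completeness, we prove the other two theorems of \citet{MCS26}, which are upper bounds, in one step (Theorem~\ref{thm:upper}). This part streamlines the known argument and does not introduce a new method.
\end{itemize}

\subsection{Related Work}

\textbf{Lower bounds for kernelized bandits.} \citet{Scarlett17} hide a band-limited bump in the domain and compare it with the zero function. Our functions are a variant of theirs, based on the classical Whittaker--Shannon basis. For general kernels, \citet{MS26} use hard functions with a large peak and a small pointwise second moment, and these are also the two properties that we use. Both works concern the fully sequential setting and change measure through the KL divergence.

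\textbf{Batched settings.} The minimax grid of batch endpoints appears in \citet{Perchet16}. \citet{Gao19} handle adaptive batches by comparing the endpoints with reference times, and finding a batch that starts early and ends late. We keep this device, and we follow \citet{MCS26} in evaluating these events under the zero function. The bound of \citet{Gao19} loses a factor $B^{2}$, and they ask whether this can be avoided. The same loss occurs for Lipschitz bandits \citep{Feng22,Lyu26}.

\textbf{Change of measure.} Averaging two opposite Gaussian shifts and using $\cosh\ge1$ is an old idea. It is the standard proof of the shift inequality for symmetric sets \citep{Borell77}, and such sign mixtures are routine in signal detection \citep{Ingster03}. Our contribution is to arrange the bandit problem so that this idea applies. A different change of measure restricted to an event, based on the $\chi^2$-divergence, is used for batched bandits by \citet{Huang26}.

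\section{Problem Setup}\label{sec:setup}

An algorithm queries an unknown function $f$ on $\X\subseteq[0,1]^d$ at points $x_1,\dots,x_T$. The responses are $y_t=f(x_t)+z_t$, with independent $z_t\sim N(0,\sigma^2)$. They are revealed at the batch endpoints $0=t_0<t_1<\dots<t_B=T$, where $T\ge B\ge2$. Let $U$ denote the algorithm's internal randomness, and let
\[
H_i=(U,y_1,\dots,y_{t_i})
\]
be its knowledge after $i$ batches. Having \emph{adaptive batches} means that $t_i$ and $x_1,\dots,x_{t_i}$ are measurable functions of $H_{i-1}$, for each $i\in[B]=\{1,\dots,B\}$. The cumulative regret is $R_T=\sum_{t\le T}(\max_\X f-f(x_t))$. We write $\PP_f$ and $\EE_f$ when the function is $f$, and $\PP_0$ and $\EE_0$ when it is zero.

We assume $\|f\|_k\le\Psi$, where $k$ is the squared exponential (SE) or Mat\'ern-$\nu$ kernel with length-scale $l$ and $k(x,x)=1$. Under the convention $\hat g(\omega)=\int g(x)e^{-2\pi \mathrm{i}\omega\cdot x}dx$, the Fourier transforms of these kernels are \citep[Sec.~4.2]{RW06}
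\[
S_{\rm SE}(\omega)\propto e^{-2\pi^2l^2\|\omega\|^2},\qquad
S_{\text{Mat\'ern}}(\omega)\propto\bigl(2\nu/l^2+4\pi^2\|\omega\|^2\bigr)^{-\nu-d/2}.
\]
We use the standard fact that if $g\in L^2(\mathbb{R}^d)$ is continuous and the integral below is finite, then its restriction to $\X$ lies in the RKHS and satisfies
\begin{equation}\label{eq:norm}
\|g\|_k^2\le\int_{\mathbb{R}^d}\frac{|\hat g(\omega)|^2}{S(\omega)}\,d\omega
\end{equation}
\citep[Ch.~10]{Wendland05}. Unless stated otherwise, constants depend only on $(d,\nu,l,\Psi,\sigma)$. To treat the two kernels together, we define, for real $n\ge1$,
\[
\eta=\tfrac12,\quad L_n=(\log (en))^{d/2}\quad\text{(SE)};\qquad\qquad
\eta=\tfrac{\nu}{2\nu+d},\quad L_n=1\quad\text{(Mat\'ern)}.
\]

\section{Lower Bounds}

In this section $\X=[0,1]^d$, and the rate of interest is
\begin{equation}\label{eq:rho}
\rho=T^{\frac{1-\eta}{1-\eta^B}}\,L_T^{\frac{\eta-\eta^B}{1-\eta^B}}.
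\end{equation}

\subsection{Existing Results}

For a constant number of fixed batches, \citet[Theorem 3]{Li22} show that regret $\Omega(\rho)$ is unavoidable. For a constant or growing number of adaptive batches, \citet[Theorem 2]{MCS26} show that every algorithm has
\begin{equation}\label{eq:old}
\EE_f[R_T]=\Omega\bigl(B^{-(2\eta+1)}\rho\bigr)
\end{equation}
for some $f$ with $\|f\|_k\le\Psi$. For the SE kernel the prefactor is $B^{-2}$. Their Corollary 1 states that, for any $\delta<\frac1{11B}$, regret of this order occurs with probability at least $\delta$.

\subsection{Refinement for Adaptive Batches}

The following theorem implies both statements of \citet{MCS26}.

\begin{theorem}\label{thm:lower}
For either kernel, there is a constant $c_0>0$ such that the following holds for all $T\ge B\ge2$ and every (possibly randomized) algorithm with $B$ adaptive batches:
\begin{itemize}
\item some $f$ with $\|f\|_k\le\Psi$ has $\EE_f[R_T]\ge c_0\rho$;
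\item some $f$ with $\|f\|_k\le\Psi$ has $\PP_f(R_T\ge c_0\rho)\ge\frac1{2B}$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof of \eqref{eq:old} passes through an overlap integral of two measures, total variation, Pinsker's inequality, the chain rule and data processing for KL divergence, and a bound on the tails of the bumps summed over regions. This produces an \emph{additive} error, which must be made smaller than $1/B$ by shrinking the bumps. None of these tools is needed below. Our change of measure loses only a \emph{factor} of $2$, however rare the event.
\end{remark}

\begin{remark}
We do not obtain a probability independent of $B$ in the second part. For the SE kernel we also keep the power of $\log T$ from \eqref{eq:old}, although a better power is now known in the fully sequential setting \citep{MS26}.
\end{remark}

The complete proof is in Appendix~\ref{app:lower}, and has three steps. First, for each sample size $n$, we construct a family of functions that is closed under negation, has peaks of height $\epsilon(n)\asymp(L_n/n)^\eta$, and has a small mean square at every point (Lemma~\ref{lem:family}). Second, we show that a batch that starts by time $n$ and lasts until time $N$ forces regret $N\epsilon(n)/2$ on this family, with at least half the probability that such a batch has under the zero function (Lemma~\ref{lem:batch}). Third, we choose reference times $T_i$ for which some batch $i$ must start by $T_{i-1}$ and last until $T_i$. We inflate the usual times geometrically, so that the union bound over $i$ is a geometric series.

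\section{Upper Bounds}\label{sec:upper}

Here $\X$ is finite. We work in the robust setting of \citet{Bogunovic18}, in the form used by \citet{MCS26}. Each $x\in\X$ has a known nonempty set $D(x)\subseteq\X$ of perturbed points, and we write $h^-(x)=\min_{D(x)}h$ for any function $h$. At time $t$ the algorithm names $x_t$ and queries a point of $D(x_t)$. Its regret is $R_T^-=\sum_{t\le T}(\max_\X f^--f^-(x_t))$. The standard setting is the case $D(x)=\{x\}$.

Fix $a,\delta\in(0,1)$. Use the batch sizes $N_i=\min\{\lceil T^{1-a^i}\rceil,\,T-\sum_{j<i}N_j\}$, let $B$ be the number of batches needed to reach $T$, and set $\sqrt\beta=\Psi+\sqrt{2\log(|\X|B/\delta)}$. The robust Batched Pure Exploration (robust-BPE) algorithm starts from $\X_1=\X$ and does the following in batch $i$:
\begin{enumerate}
\item It selects $N_i$ queries in $\mathcal{Y}_i=\bigcup_{x\in\X_i}D(x)$, each maximizing the Gaussian process posterior variance (kernel $k$, noise variance $\sigma^2$) given the earlier queries of this batch. For each query it names a point $x_t\in\X_i$ whose set $D(x_t)$ contains the query.
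\item From this batch alone it computes the posterior mean $\mu_i$ and standard deviation $\sigma_i$, and sets $\mathrm{UCB}_i=\mu_i+\sqrt\beta\sigma_i$ and $\mathrm{LCB}_i=\mu_i-\sqrt\beta\sigma_i$.
\item It keeps $\X_{i+1}=\{x\in\X_i:\mathrm{UCB}_i^-(x)\ge\max_{\X_i}\mathrm{LCB}_i^-\}$.
\end{enumerate}
When $D(x)=\{x\}$, this is the BPE algorithm of \citet{Li22}.

\begin{theorem}[{\citealp[Theorems 1 and 3]{MCS26}}]\label{thm:upper}
Let $\gamma_n=\max_{q_1,\dots,q_n\in\X}\frac12\log\det(I+\sigma^{-2}[k(q_s,q_t)]_{s,t})$ and $\Lambda=\Psi+\sqrt{\log(|\X|/\delta)}$. With probability at least $1-\delta$, robust-BPE has
\[
R_T^-=O\Bigl(\bigl(\Lambda+\sqrt{\log\log\log T}\bigr)\sqrt{T\bar\gamma_T}\Bigr)
\]
in each of the following cases, where the implied constant may also depend on $a$ and $n_0$:
\begin{itemize}
\item[(i)] either kernel, $a\in(\frac12,1)$, and $\bar\gamma_n=\gamma_n$;
\item[(ii)] the Mat\'ern kernel, $a\in(\eta,\frac12]$, and $\bar\gamma_n=c'n^{\frac{d}{2\nu+d}}\alpha_n$, where $c'>0$, $\alpha_n$ is non-decreasing, and $\bar\gamma_n\ge\gamma_n$ for all $n\ge n_0$.
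\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Robustness needs no separate analysis, because taking a minimum over $D(x)$ preserves uniform error bounds. The regrets of the batches, read from the last one backwards, are then bounded by a convergent series.

\section{Conclusion}

We have given an elementary proof that the lower bound for fixed batches continues to hold, in expectation and with a constant independent of $B$, when the batch sizes are adaptive. Whether regret of this order must occur with a probability independent of $B$ is left open.

\appendix
\section{Proof of Theorem \ref{thm:lower} (Lower Bounds)}\label{app:lower}

\subsection{Auxiliary Lemmas}

We write $\avg$ for the uniform average over a finite family.

\begin{lemma}\label{lem:family}
There is a constant $c>0$ such that, for every real $n\ge1$ and with $\epsilon=\epsilon(n):=c(L_n/n)^\eta$, some finite nonempty family $\F_n$ has the following properties:
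\begin{itemize}
\item[(a)] every $f\in\F_n$ satisfies $-f\in\F_n$, $\ \max_\X f\ge\epsilon$, and $\|f\|_k\le\Psi$;
\item[(b)] $\avg_{f\in\F_n}f(x)^2\le\min\bigl\{\frac{\epsilon^2}{16},\frac{\sigma^2}{2n}\bigr\}$ for every $x\in\X$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sinc(s)=\int_{-1/2}^{1/2}e^{2\pi\mathrm{i}\omega s}d\omega$. This function equals $1$ at zero and vanishes at the other integers, and Parseval's identity gives $\sum_{m\in\mathbb{Z}}\sinc(s-m)^2=1$. For an integer $K\ge64$, define
\[
g_u(x)=\prod_{j=1}^d\sinc(Kx_j-u_j)\quad(u\in[K]^d),\qquad
\F_n=\{\epsilon(g_u-g_v):u\ne v\}.
\]
The family is closed under negation, and $\epsilon(g_u-g_v)$ takes the value $\epsilon$ at $u/K\in\X$. Since $(g_u-g_v)^2\le2g_u^2+2g_v^2$ and $\sum_ug_u^2\le1$, we have
\begin{equation}\label{eq:moment}
\avg_{f\in\F_n} f(x)^2\le4\epsilon^2/K^d\le\epsilon^2/16.
\end{equation}
It remains to ensure that $8n\epsilon^2\le\sigma^2K^d$ and $2\epsilon\|g_u\|_k\le\Psi$.

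The modulus of $\hat g_u$ is $K^{-d}$ on $Q=[-K/2,K/2]^d$ and zero elsewhere, so \eqref{eq:norm} gives $\|g_u\|_k^2\le K^{-d}/\min_QS$. Hence, for a constant $C>0$, we have $\|g_u\|_k\le CK^\nu$ (Mat\'ern) and $\|g_u\|_k\le e^{CK^2}$ (SE). We choose $K$ as follows.
\begin{itemize}
\item Mat\'ern: take $K=64+\lfloor n^{1/(2\nu+d)}\rfloor$. Then $n\epsilon^2=c^2n^{d/(2\nu+d)}\le c^2K^d$ and $\|g_u\|_k=O(n^\eta)$.
\item SE: take $K=64+\lfloor\sqrt{\log(en)/(8C)}\rfloor$. Then $n\epsilon^2=c^2L_n=O(c^2K^d)$. Also $CK^2\le O(1)+\frac14\log n$, so $\|g_u\|_k=O(n^{1/4})$.
\end{itemize}
In both cases $n\epsilon^2/K^d=O(c^2)$ and $\epsilon\|g_u\|_k=O(c)$, uniformly over $n\ge1$. A sufficiently small $c$ meets both requirements.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $i\in[B]$, let $n\ge1$ and $N>0$ be real, and let $A=\{t_{i-1}\le n,\ t_i\ge N\}$. Then
\[
\avg_{f\in\F_n}\PP_f\bigl(R_T\ge\tfrac12N\epsilon(n)\bigr)\ge\tfrac12\PP_0(A).
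\]
\end{lemma}

\begin{proof}
Write $\epsilon=\epsilon(n)$ and define
\[
Z_f=\frac1{\sigma^2}\sum_{t\le t_{i-1}}y_tf(x_t),\qquad
V_f=\frac1{2\sigma^2}\sum_{t\le t_{i-1}}f(x_t)^2,\qquad
W_f=\frac4{\epsilon^2t_i}\sum_{t\le t_i}f(x_t)^2.
\]
By the batch constraint, these three quantities and the event $A$ are determined by $H_{i-1}$. For every history in $A$, Lemma~\ref{lem:family}(b) gives $\avg_fV_f\le\frac14$ and $\avg_fW_f\le\frac14$.

The likelihood ratio of $H_{i-1}$ under $\PP_f$ relative to $\PP_0$ is $e^{Z_f-V_f}$. Indeed, given $U$, the event $\{t_{i-1}=s\}$ is determined by $y_1,\dots,y_s$, whose joint density is $\prod_{t\le s}(2\pi\sigma^2)^{-1/2}e^{-(y_t-f(x_t))^2/(2\sigma^2)}$.

If $A$ occurs and $W_f\le1$, then Cauchy--Schwarz gives $\sum_{t\le t_i}f(x_t)\le t_i\epsilon/2$. Since $\max_\X f\ge\epsilon$, the first $t_i$ rounds alone then incur regret at least $t_i\epsilon/2\ge N\epsilon/2$. Therefore
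\begin{align}
\avg_f\PP_f\bigl(R_T\ge\tfrac12N\epsilon\bigr)
&\ge\EE_0\Bigl[\one_A\avg_f\,\one\{W_f\le1\}\,e^{-V_f}e^{Z_f}\Bigr]\notag\\
&=\EE_0\Bigl[\one_A\avg_f\,\one\{W_f\le1\}\,e^{-V_f}\cosh Z_f\Bigr]\label{eq:cosh}\\
&\ge\EE_0\Bigl[\one_A\avg_f\,(1-V_f-W_f)\Bigr]\ \ge\ \tfrac12\PP_0(A).\label{eq:linear}
\end{align}
Here \eqref{eq:cosh} holds because $f\mapsto-f$ permutes $\F_n$, preserves $V_f$ and $W_f$, and negates $Z_f$. In \eqref{eq:linear} we used $\cosh\ge1$ and $\one\{w\le1\}e^{-v}\ge1-v-w$ for $v,w\ge0$.
\end{proof}

\subsection{Completing the Proof}\label{app:complete}

Let $L=L_T$ and $\theta_i=\frac{1-\eta^i}{1-\eta^B}$, so that $\rho=L(T/L)^{\theta_1}$ and $\theta_i-\eta\theta_{i-1}=\theta_1$. Set $T_0=1$, and for $i\in[B]$ define
\[
T_i=4^{B-i}L(T/L)^{\theta_i},\qquad A_i=\{t_{i-1}\le T_{i-1},\ t_i\ge T_i\}.
\]
The $T_i$ need not be integers, increasing, or at most $T$. Since $t_B=T=T_B$, there is a first $i\in[B]$ with $t_i\ge T_i$, and $A_i$ occurs for that $i$. Thus $\sum_i\PP_0(A_i)\ge1$.

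For $i\in[B]$ we have $\theta_i\in[\frac12,1]$. As $L\ge1$, this gives $T_i\ge\sqrt T$ and hence $L_{T_i}\ge2^{-d/2}L$. Put $c_1=2^{-d/4-1}c$. Using $\eta\le\frac12$, we obtain for $i\ge2$ that
\begin{equation}\label{eq:cost}
T_i\,\epsilon(T_{i-1})\ge2c_1T_i(L/T_{i-1})^\eta=2c_1\,4^{B-i-\eta(B-i+1)}\rho\ge c_12^{B-i}\rho.
\end{equation}
The final bound also holds for $i=1$, because $T_1\epsilon(T_0)=c\,4^{B-1}\rho$.

Let $R^*$ be the largest value of $\EE_f[R_T]$ over the finitely many $f\in\bigcup_{i\in[B]}\F_{T_{i-1}}$. Lemma~\ref{lem:batch} with $(n,N)=(T_{i-1},T_i)$, together with $R_T\ge0$, gives $R^*\ge\frac14T_i\epsilon(T_{i-1})\PP_0(A_i)$. By \eqref{eq:cost},
\[
1\le\sum_{i=1}^B\PP_0(A_i)\le\frac{4R^*}{c_1\rho}\sum_{i=1}^B2^{-(B-i)}\le\frac{8R^*}{c_1\rho}.
\]
This proves the first part with $c_0=c_1/8$. For the second part, choose $i$ with $\PP_0(A_i)\ge1/B$. Lemma~\ref{lem:batch} and \eqref{eq:cost} then give an $f\in\F_{T_{i-1}}$ with $\PP_f(R_T\ge c_1\rho/2)\ge\frac1{2B}$. \qed

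\begin{remark}
The proof also applies to $M\ge64$ independent arms with unit-variance Gaussian rewards. Let $g_u$ be the indicator of arm $u$, and take $\epsilon(n)=\sqrt{M/(8n)}$. Then \eqref{eq:moment} holds with $M$ in place of $K^d$, property (b) follows, and all gaps are at most $\sqrt M$. Appendix~\ref{app:complete}, with $\eta=\frac12$, $L_n=1$ and $c_1=\frac12\sqrt{M/8}$, gives expected regret at least $\frac1{46}\sqrt M\,T^{1/(2-2^{1-B})}$. For such $M$, this removes the factor $B^{-2}$ from the minimax bound in \citet[Theorem 3]{Gao19}. It does not address their problem-dependent bound.
\end{remark}

\section{Proof of Theorem \ref{thm:upper} (Upper Bounds)}\label{app:upper}

\subsection{Two Standard Facts}

\textbf{Confidence bounds} \citep{Vakili21}. Condition on the earlier batches, so that the queries $q_1,\dots,q_{N_i}$ of batch $i$ are fixed. For $x\in\X$, let $\lambda=([k(q_s,q_t)]_{s,t}+\sigma^2I)^{-1}[k(q_t,x)]_t$. Indexing the responses within the batch, we have
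\[
\mu_i(x)=\sum_t\lambda_ty_t,\qquad
\sigma_i(x)^2=\Bigl\|k(x,\cdot)-\sum_t\lambda_tk(q_t,\cdot)\Bigr\|_k^2+\sigma^2\|\lambda\|^2.
\]
So $\mu_i(x)-f(x)$ is Gaussian, with mean at most $\Psi\sigma_i(x)$ in absolute value and variance at most $\sigma_i(x)^2$. Apply $\PP(|N(0,1)|>s)\le e^{-s^2/2}$ and a union bound. With probability at least $1-\delta$, we get $|\mu_i-f|\le\sqrt\beta\sigma_i$ on $\X$ for all $i\in[B]$. We work on this event.

\textbf{Posterior variance.} By \citet[Lemma 5.3]{Srinivas10}, $\sum_{t\le N_i}\log(1+\sigma^{-2}v_t)\le2\gamma_{N_i}$, where $v_t$ is the posterior variance at $q_t$ just before it is selected. For $x\in\mathcal{Y}_i$, the selection rule and the monotonicity of posterior variances give $\sigma_i(x)^2\le v_t\le1$ for all $t$. Hence $\sigma_i^2=O(\gamma_{N_i}/N_i)$ on $\mathcal{Y}_i$.

\subsection{Completing the Proof}

By these two facts, there is $w_i=O(\sqrt{\beta\gamma_{N_i}/N_i})$ such that
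\[
f-w_i\le\mathrm{LCB}_i\le f\le\mathrm{UCB}_i\le f+w_i\quad\text{on }\mathcal{Y}_i.
\]
Taking minima over $D(x)$ gives the same chain for $f^-$, $\mathrm{LCB}_i^-$ and $\mathrm{UCB}_i^-$ on $\X_i$. Thus a maximizer $x^*$ of $f^-$ is never eliminated, and every $x\in\X_{i+1}$ satisfies
\begin{equation}\label{eq:survive}
f^-(x)+w_i\ge\mathrm{UCB}_i^-(x)\ge\mathrm{LCB}_i^-(x^*)\ge f^-(x^*)-w_i.
\end{equation}

Let $\kappa=\frac12$ in case (i) and $\kappa=\eta$ in case (ii), so that $\kappa<a$. Put $G=\max_{n\in[T]}n^{2\kappa-1}\gamma_n$. In case (i), $G=\gamma_T$. In case (ii), $G\le n_0c'\alpha_T$ for $T\ge n_0$, where we use $\gamma_n\le\gamma_{n_0}$ for $n<n_0$. In both cases $T^{1-\kappa}\sqrt G=O(\sqrt{T\bar\gamma_T})$.

Set $N_0=1$. Each round of batch $j+1$ has regret $O(\sqrt{\beta G}\,N_j^{-\kappa})$. For $j\ge1$ this follows from \eqref{eq:survive}, and for $j=0$ it follows from $|f|\le\Psi\le\sqrt\beta$ and $G\ge\gamma_1=\frac12\log(1+\sigma^{-2})$. Since $N_j\ge T^{1-a^j}$ and $N_{j+1}\le2T^{1-a^{j+1}}$ for $0\le j<B$, we obtain
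\begin{equation}\label{eq:sum}
R_T^-=O\Bigl(\sqrt{\beta T\bar\gamma_T}\,\sum_{j=0}^{B-1}T^{-(a-\kappa)a^j}\Bigr).
\end{equation}

Finally, $T^{a^{B-2}}\ge2$. This is clear for $B=2$, and otherwise it follows from $T\ge N_{B-2}+N_{B-1}\ge2T^{1-a^{B-2}}$. Substituting $j=B-1-m$ therefore bounds the sum in \eqref{eq:sum} by the finite constant $\sum_{m\ge0}2^{-(a-\kappa)a^{1-m}}$. The same inequality gives $B\le2+\log_{1/a}\log_2T$, so $\sqrt\beta=O(\Lambda+\sqrt{\log\log\log T})$. \qed

\end{document}
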